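\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\WMD}{\mathrm{WMD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\burst}{\mathsf{burst}}
\allowdisplaybreaks

\title{Optimal Change Detection of Unknown Markov Kernels from a Finite Reference Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a change between two unknown uniformly ergodic Markov kernels on a Polish space, given $m$ pre-change transitions and a bound $Re^{-\kappa n}$ on the pre-change mixing. We construct a detector whose mean time between false alarms is at least $\gamma$ for every kernel obeying the bound. For a Feller pre-change kernel and $\log\gamma\ll m\le\gamma$, its mean delay is at most $\log m/I+\log(\gamma/m)/\min\{I,\kappa\}$ to first order, where $I$ is the Kullback--Leibler rate of the change. For chains with densities and large $R$, we prove a matching lower bound for all detectors that control false alarm probabilities uniformly. Earlier bounds for this problem were optimal only in order.
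\end{abstract}

\section{Introduction}
A change detector watches the output of a system and must signal soon after the dynamics have changed, while signalling rarely before. If the pre- and post-change laws are known, the cumulative sum (CUSUM) rule \cite{page} with mean time between false alarms (MTBFA) $\gamma$ has mean delay (MD) asymptotic to $\log\gamma/I$, where $I$ is the Kullback--Leibler (KL) rate. This cannot be improved \cite{lorden,lai}. Often, however, the only description of the system is a recorded path of its normal operation.

For finite-state chains, an unknown post-change kernel is treated in \cite{xian}. The rate $I$ is approached with both kernels unknown in \cite{gulaguli}, by estimating the pre-change transition matrix. The detectors of \cite{saha} cover two-state chains with both kernels unknown.

General state spaces were considered by Chen, Tang and Gupta \cite{ctg}. They accumulate the maximum mean discrepancy (MMD) between recent and recorded transitions, and under Doeblin's condition they give an exponential MTBFA bound and a linear MD bound. Zhang et al.\ \cite{zhang} obtain bounds for all thresholds, at lower computational cost, and include hidden Markov models. Chen et al.\ \cite{mixing} extend the analysis to mixing processes. For uniformly ergodic chains, these papers give a delay of $O(\log\gamma)$, provided that the MMD of the change exceeds an offset fixed in advance. They do not identify the best constant, or how it depends on the length $m$ of the record.

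\textbf{Our Contribution:} Suppose the pre-change kernel is known only to mix at exponential rate at least $\kappa$. We show that for $m\le\gamma$ the first-order delay is
\begin{equation}\label{eq:headline}
\frac{\log m}{I}+\frac{\log(\gamma/m)}{\min\{I,\kappa\}}.
\end{equation}
Thus the first $\log m$ units of evidence arrive at the KL rate, and the rest arrive no faster than the chain is guaranteed to forget its past. In detail:
\begin{itemize}
\item We give a detector with a \textbf{finite-sample false alarm guarantee}, valid for every $m$, every $\gamma$ and every kernel obeying the mixing bound (Theorem~\ref{thm:mtbfa}).
\item It \textbf{attains \eqref{eq:headline}} for Feller pre-change kernels, and $\log\gamma/\min\{I,\kappa\}$ for all others, with no minimum size of change (Theorem~\ref{thm:md}).
\item We prove a \textbf{matching lower bound} for chains with densities (Theorem~\ref{thm:lower}). It holds for every growth rate of $m$ when the prefactor of the mixing bound is large, and in the one-step Doeblin class when $\log m=o(\log\gamma)$. In particular, when $I>\kappa$, the known-kernel delay requires $m\ge\gamma^{1-o(1)}$.
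\item Our coefficient of $\log\gamma$ is \textbf{at most half} of that in \cite{ctg}, and is at most linear, rather than quadratic, in the mixing time (Lemma~\ref{lem:mmd}).
\end{itemize}

Several ingredients have precedents. Clipping a likelihood ratio goes back to Huber \cite{huber}. Guarantees conditional on the reference data follow \cite{gandy}. The need for exponentially long training sequences for sources with memory appears in \cite{wyner}. Our lower bound combines the change of measure of \cite{lai} with the device of hiding a variable in remote digits, used in \cite{shah} for conditional independence testing.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the detector and the theorems, and Section~\ref{sec:num} evaluates them on an example. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
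Let $\X$ be a Polish space with its Borel sets. We write $\mu(f)=\int f\,d\mu$ and $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. For $R\ge1$ and $\kappa>0$, let $\mathcal U(R,\kappa)$ be the class of Markov kernels $P$ with an invariant law $\pi_P$ such that
\begin{equation}\label{eq:mix}
\sup_x\|P^n(x,\cdot)-\pi_P\|\le Re^{-\kappa n},\qquad n\ge0 .
\end{equation}
A kernel is uniformly ergodic if it lies in one of these classes. For $0<\lambda<1$, let $\mathcal D(l,\lambda)$ be the class of kernels satisfying Doeblin's condition: $P^l(x,\cdot)\ge\lambda\phi$ for some probability measure $\phi$ and all $x$. Then $P^l$ contracts total variation by the factor $1-\lambda$, so
\begin{equation}\label{eq:doeblin}
\mathcal D(l,\lambda)\subset\mathcal U\Big(\frac1{1-\lambda},\kappa\Big),\qquad \kappa=\frac1l\log\frac1{1-\lambda}.
\end{equation}
A kernel is \emph{Feller} if $x\mapsto P(x,\cdot)$ is weakly continuous.

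Let $F_P=\pi_P\otimes P$ be the stationary law of one transition. The KL rate of $Q$ with respect to $P$ is
\[
I=\KL(F_Q\,\|\,\pi_Q\otimes P)\in[0,\infty].
\]
We use the Donsker--Varadhan formula \cite[Lemma 1.4.3]{dupuis}: on a Polish space, $\KL(\mu\|\nu)=\sup_f\{\mu(f)-\log\nu(e^f)\}$, the supremum being over bounded continuous $f$.

\section{Problem Formulation}\label{sec:problem}
The reference path $X=X_{0:m}$ is a stationary chain with kernel $P$. The monitored stream $Y_0,Y_1,\dots$ is independent of $X$, with $Y_0\sim\pi_P$. The step from $Y_{t-1}$ to $Y_t$ uses $P$ for $t\le\tau$ and $Q$ for $t>\tau$. We write $\PP_\tau,\E_\tau$ for the joint law and expectation, with $\tau=\infty$ meaning no change. The law of the $Q$-chain started at $y$ is $\QQ_y$.

\begin{assumption}\label{asp:main}
$P\in\mathcal U(R,\kappa)$, $Q$ is uniformly ergodic, and $F_P\ne F_Q$. The detector knows $R$ and $\kappa$, and nothing else about $P$ and $Q$.
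\end{assumption}

By \eqref{eq:doeblin}, this covers the Doeblin chains of \cite{ctg}. Mixing constants also enter the offsets and thresholds in \cite{ctg,zhang}.

A detector is a stopping time $T\ge1$ for the filtration $\sigma(X,Y_{0:t})$. Its performance is measured by
\begin{align*}
\mathrm{MTBFA}(T)&=\E_\infty[T],\\
\MD(T)&=\sup_\tau\E_\tau[T-\tau\mid T>\tau],\\
\WMD(T|X)&=\sup_\tau\operatorname*{ess\,sup}_{Y_{0:\tau}}\E_\tau[(T-\tau)^+\mid X,Y_{0:\tau}].
\end{align*}
The supremum in MD is over $\tau\ge0$ with $\PP_\tau(T>\tau)>0$. The last quantity is Lorden's worst-case mean delay for the reference path at hand.

When $P$ is unknown, a large MTBFA can be caused by a rare event, and is then compatible with frequent early alarms \cite{mei,ramdas}. We therefore also require the fixed-horizon inequality, which \cite{ramdas} advocates following Yakir:
\begin{equation}\label{eq:fhi}
\PP_\infty(T\le t)\le t/\gamma\qquad\text{for all }t\ge1 .
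\end{equation}

\subsection{Scores for Markov Kernels}
Fix a countable base of $\X^2$. Let $\mathcal G=\{g_1,g_2,\dots\}$ list the functions on $\X^2$ that take finitely many values, all rational, each on a set in the algebra generated by the base. This list does not depend on $P$ or $Q$. It will replace the log-likelihood ratio.

\begin{lemma}\label{lem:score}
For every $d<I$ there is a measurable $g$ with finitely many values such that $F_Q(g)>d$ and
\begin{equation}\label{eq:score}
\int e^{g(x,y)}P(x,dy)\le1\qquad\text{for all }x .
\end{equation}
If $P$ is Feller, $g$ can be taken in $\mathcal G$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:score}.\end{proof}

The next lemma relates $I$ and $\kappa$ to the quantities used in \cite{ctg}. It also shows that $I>0$ under Assumption~\ref{asp:main}, since uniformly ergodic kernels satisfy Doeblin's condition \cite[Ch.~16]{meyn}.

\begin{lemma}\label{lem:mmd}
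Let $P\in\mathcal D(l,\lambda)$, let $\kappa$ be as in \eqref{eq:doeblin}, and put $\alpha=2(l+1)/\lambda$. If $0<\Delta\le2\|F_P-F_Q\|$, then
\[
\frac1{\min\{I,\kappa\}}\le\frac1{\Delta^2}\min\Big\{\frac{\alpha^2}2,\ \frac{21\,l}{\lambda}\Big\}.
\]
In particular, $\Delta$ may be the MMD between $F_P$ and $F_Q$ for any characteristic kernel bounded by $1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mmd}.\end{proof}

\subsection{Certification from Dependent Observations}
The reference path is used only to check that certain stationary means are bounded.

\begin{definition}\label{def:cert}
Let $u>0$, $B\ge1$, and let $G:\X^{L+1}\to[0,B]$ be measurable. Put
\[
s=\lceil\kappa^{-1}\log(4RB)\rceil,\qquad q=\lfloor m/(L+s)\rfloor .
\]
We call $G$, with its declared pair $(L,B)$, \emph{certified} if $q\ge Bu$ and
\[
\frac1q\sum_{j=1}^qG\big(X_{j(L+s)-L\,:\,j(L+s)}\big)\le5 .
\]
\end{definition}

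Let $\bar G$ denote the mean of $G$ under the stationary $P$-chain.

\begin{lemma}\label{lem:cert}
Let $P\in\mathcal U(R,\kappa)$. If $\bar G>10$, then $G$ is certified with probability at most $e^{-u}$. If $\bar G\le2$ and $q\ge Bu$, then $G$ is certified with probability at least $1-e^{-u}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

\subsection{A Motivating Example}
\begin{example}\label{ex:circle}
Consider a random walk on the circle $\mathbb R/\mathbb Z$. Under $P$, its step is uniform on the circle with probability $1/2$, and uniform on $[0,0.1)$ otherwise. Under $Q$, the latter interval becomes $[0.5,0.6)$. Both kernels are Feller, lie in $\mathcal D(1,1/2)$, and preserve the uniform law. Here $I=\frac12\log11$ exceeds $\kappa=\log2$.

The class $\mathcal D(1,1/2)$ also contains chains that resemble $P$ except for rare bursts, during which they resemble $Q$. A burst continues with probability $1/2$ at each step. If bursts start at a rate far below $1/m$, the reference path will not contain one. A detector must then wait until a burst has become implausible, which is the origin of the second term in \eqref{eq:headline}.
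\end{example}

\section{Main Results}\label{sec:main}
Fix integers $m,\gamma\ge2$ and a confidence parameter $\delta\in[1/(2\gamma),1/2]$. Put
\[
A=\lceil\log^2\min\{m,\gamma\}\rceil,\qquad u=\log(2A^5/\delta).
\]
A \emph{test} is a tuple $\xi=(i,k,J,b,n)$ with $i,k,J,b\in\{1,\dots,A\}$ and $n\in\{0,\dots,A-1\}$, such that
\[
h:=k\kappa-\log(2R)>0 .
\]
For such a test, let $S_{s:t}=\sum_{j=s+1}^tg_i(y_{j-1},y_j)$ along a path $y$, and set
\[
\beta=1+\frac{h+3}{J+1},\qquad H=\log(32A^5\gamma)+Jh .
\]
Define two functions of a path,
\[
U=e^{\min\{S_{0:n},b\}},\qquad V=\exp\sum_{j=1}^J\min\{S_{(j-1)k:jk},h\},
\]
with declared pairs $(n,e^b)$ and $(Jk,e^{Jh})$. The test is \emph{active} if both are certified.

On the stream $Y$, each active test runs the following recursion for $t\ge n$:
\begin{align}\label{eq:cusum}
C_t=\max\big\{&\min\{S_{t-n:t},b\},\nonumber\\
&\ C_{t-k}+\min\{S_{t-k:t},h\}-\beta\big\},
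\end{align}
the second entry being omitted if $t-k<n$. This is a CUSUM with two kinds of increments. The opening window may contribute as much as the reference path can certify, which is about $\log m$. Each later block contributes at most $\kappa$ per observation. The stopping rules are
\begin{align*}
T^\circ&=\inf\{t\ge1:\ C_t\ge H\text{ for some active test}\},\\
T^*&=\min\{T^\circ,2\gamma\}.
\end{align*}
The truncation is needed only to average the delay over unrepresentative reference paths.

\begin{theorem}[MTBFA Lower Bound]\label{thm:mtbfa}
Let $P\in\mathcal U(R,\kappa)$ and $T\in\{T^\circ,T^*\}$. With probability at least $1-\delta$ over $X$,
\[
\PP_\infty(T\le t\mid X)\le\frac t{2\gamma}\ \text{ for all }t,\qquad \E_\infty[T\mid X]\ge\gamma .
\]
If $\delta=1/(2\gamma)$, then $\mathrm{MTBFA}(T)\ge\gamma$ and \eqref{eq:fhi} holds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:mtbfa}.\end{proof}

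From now on $P$, $Q$ and $\kappa$ are fixed, $\gamma\to\infty$, and $m,\delta,R$ may depend on $\gamma$. We suppose that
\[
m\to\infty,\qquad \frac{\log\min\{m,\gamma\}}{\log\gamma}\to\theta\in[0,1],
\]
and define, with $1/\infty=0$,
\[
c^*=\frac\theta I+\frac{1-\theta}{\min\{I,\kappa\}} .
\]

\begin{theorem}[MD Upper Bound]\label{thm:md}
Let Assumption~\ref{asp:main} hold. Suppose that $M:=\min\{m,\gamma\}/\log(2/\delta)\to\infty$ and $\log R=o(\log M)$. Take either
\begin{enumerate}
\item[(i)] $c=c^*$, if $P$ is Feller; or
\item[(ii)] $c=1/\min\{I,\kappa\}$, if $P$ is arbitrary and $R$ is fixed.
\end{enumerate}
Then for every $\epsilon>0$ and all large $\gamma$, with probability at least $1-\delta$ over $X$,
\[
\WMD(T^*|X)\le\WMD(T^\circ|X)\le(c+\epsilon)\log\gamma .
\]
If $\delta=1/(2\gamma)$, then $\MD(T^*)\le(c+o(1))\log\gamma$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:md}.\end{proof}

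For fixed $\delta$, the length $m$ may grow arbitrarily slowly. For $\delta=1/(2\gamma)$, the condition $M\to\infty$ reads $m/\log\gamma\to\infty$.

In the notation of \cite{ctg}, the bounds there give $\log\mathrm{MTBFA}\gtrsim4\epsilon b/\alpha^2$ and $\MD\lesssim b/(D_r-\epsilon)$. Here $b$ is their threshold, $\epsilon$ is their offset, and $D_r$ is less than the MMD $\Delta$. The resulting coefficient of $\log\gamma$ is
\begin{equation}\label{eq:old}
\frac{\alpha^2}{4\epsilon(D_r-\epsilon)}\ge\frac{\alpha^2}{D_r^2}\ge\frac{\alpha^2}{\Delta^2}.
\end{equation}
Their $\alpha=2(l+1)/\lambda$ is formed from Doeblin constants of the chain of sliding windows, which are also Doeblin constants of $P$. Given the same constants, Lemma~\ref{lem:mmd} shows that our coefficient is at most half of \eqref{eq:old}, and at most $21l/(\lambda\Delta^2)$.

The next theorem applies to all detectors, including those designed for the particular pair $(P,Q)$.

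\begin{theorem}[MD Lower Bound]\label{thm:lower}
Let $Q$ be uniformly ergodic and $0<I<\infty$. Suppose that $Q(x,\cdot)\ll P(x,\cdot)\ll\mu$ for all $x$, where $\mu$ is a nonatomic probability measure. Let $0<c<c^*$, and let $\mathcal C$ be one of the following classes:
\begin{enumerate}
\item[(i)] $\mathcal U(R,\kappa)$, where $P\in\mathcal U(R_0,\kappa_0)$ for some $\kappa_0>\kappa$, and $R$ is at least a constant $R_*(P,Q,\kappa,\theta,c)$;
\item[(ii)] $\mathcal D(1,\lambda)$, where $P\in\mathcal D(1,\lambda)$, $\kappa=-\log(1-\lambda)$ and $\theta=0$.
\end{enumerate}
Then any family of detectors $T=T_\gamma$ has these properties.
\begin{enumerate}
\item[(a)] If \eqref{eq:fhi} holds for every pre-change kernel in $\mathcal C$, then under $(P,Q)$ we have $\PP_0(T\le c\log\gamma)\to0$. Hence $\MD(T)\ge(c-o(1))\log\gamma$.
\item[(b)] If $\sup_{\mathcal C}\PP_\infty(T\le\gamma^a)\to0$ for every $a<1$, then under $(P,Q)$ we have $\WMD(T|X)>c\log\gamma$ with probability tending to one.
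\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The hypothesis of (b) follows from the conditional guarantee of Theorem~\ref{thm:mtbfa} whenever $\delta\to0$. Combining the three theorems with $\delta=1/(2\gamma)$ gives the optimal delay.

\begin{corollary}\label{cor}
Let $P,Q,\mathcal C$ be as in Theorem~\ref{thm:lower}, and let $m/\log\gamma\to\infty$. In case (i), suppose also that $P$ is Feller and that $R\to\infty$ with $\log R=o(\log(\min\{m,\gamma\}/\log\gamma))$. Among detectors with $\mathrm{MTBFA}\ge\gamma$ and \eqref{eq:fhi} throughout $\mathcal C$,
\[
\inf_T\MD(T)=(c^*+o(1))\log\gamma ,
\]
and $T^*$ attains this value.
\end{corollary}

\section{Numerical Illustration}\label{sec:num}
We evaluate the bounds for Example~\ref{ex:circle}, where $I\approx1.199$ and $\kappa\approx0.693$. The numbers come from the formulas, and no simulation is reported.

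\begin{center}
\begin{tabular}{lc}
\toprule
Information available & Coefficient of $\log\gamma$\\
\midrule
$m=\log^2\gamma$ & $1.443$\\
$m=\sqrt\gamma$ & $1.138$\\
$m=\gamma$ & $0.834$\\
$P$ and $Q$ known & $0.834$\\
\bottomrule
\end{tabular}
\end{center}

For the detector of \cite{ctg} with a Gaussian kernel and buffer size $r$, we have $D_r\le\sqrt2-2/\sqrt r$. Also $\alpha\ge2(r+2)$, because a window of $r+1$ states takes $r+1$ steps to be replaced. The coefficient \eqref{eq:old} therefore exceeds $700$ whenever $D_r>0$. This compares guarantees, not observed delays.

\section{Conclusion}
We determined the first-order delay for detecting a change between unknown Markov kernels from a finite reference path. It depends on the KL rate, the guaranteed mixing rate and the length of the path through \eqref{eq:headline}.

Some questions remain. The upper bound holds in every class $\mathcal U(R,\kappa)$ and $\mathcal D(l,\lambda)$, but we have shown it to be optimal only in the cases of Theorem~\ref{thm:lower}. That theorem constrains false alarm probabilities, and makes no claim under a constraint on the mean alone. Finally, the detector runs $O(\log^{10}\gamma)$ recursions, and a practical version would need a much smaller family of tests.

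\section{Appendix}
\subsection{Proof of Lemma \ref{lem:score}}\label{app:score}
Choose a bounded continuous $f_0$ with $F_Q(f_0)-\log(\pi_Q\otimes P)(e^{f_0})>d$. Put
\[
\psi(x)=\log\int e^{f_0(x,y)}P(x,dy)
\]
and $f(x,y)=f_0(x,y)-\psi(x)$. Then $f$ is bounded and satisfies \eqref{eq:score}. By Jensen's inequality,
\[
F_Q(f)\ge F_Q(f_0)-\log\pi_Q(e^\psi)>d .
\]
Every $g\le f$ also satisfies \eqref{eq:score}. Rounding $f$ down to a fine grid proves the first claim.

If $P$ is Feller, then $x\mapsto\delta_x\otimes P(x,\cdot)$ is weakly continuous, so $f$ is continuous. Take an integer $\Gamma\ge\sup|f|$. For each basic open set $O$ and each rational $a\in[-\Gamma,\inf_Of]$, consider the function equal to $a$ on $O$ and to $-\Gamma$ elsewhere. These countably many functions have pointwise supremum $f$. Their finite maxima lie in $\mathcal G$, and by monotone convergence one of these has $F_Q$-mean above $d$.

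\subsection{Proof of Lemma \ref{lem:mmd}}\label{app:mmd}
The chain rule and data processing give $\KL(\pi_Q\|\pi_QP^{lj})\le ljI$ for $j\ge1$. By Pinsker's inequality and contraction,
\[
\|\pi_Q-\pi_P\|\le\sqrt{ljI/2}+(1-\lambda)^j\|\pi_Q-\pi_P\| .
\]
Also $\|F_Q-F_P\|\le\sqrt{I/2}+\|\pi_Q-\pi_P\|$. Hence
\[
\Delta^2\le2I\Big(1+\frac{\sqrt{lj}}{1-(1-\lambda)^j}\Big)^2 .
\]
For $j=1$, the right side is at most $I\alpha^2/2$. For $j=\lceil1/\lambda\rceil\le2/\lambda$, it is at most
\[
2I\Big(1+\frac{\sqrt2}{1-e^{-1}}\Big)^2\frac l\lambda\le\frac{21\,Il}\lambda .
\]
Next, $1/\kappa\le l/\lambda\le4l/(\lambda\Delta^2)$ and $4l/\lambda\le\alpha^2/2$, which completes the bound. If a reproducing kernel is bounded by $1$, so are the functions in the unit ball of its Hilbert space. Its MMD is then at most $2\|F_P-F_Q\|$.

\subsection{Proof of Lemma \ref{lem:cert}}\label{app:cert}
We may assume $q\ge Bu$. Let $Z_j\in[0,1]$ be the $j$th summand in Definition~\ref{def:cert} divided by $B$, and let $Z=\sum_jZ_j$. The $j$th window starts $s$ steps after time $(j-1)(L+s)$. By \eqref{eq:mix}, the mean of $Z_j$ given the path up to that time is within $Re^{-\kappa s}\le1/(4B)$ of $\bar G/B$.

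On $[0,1]$ we have $e^{-z}\le1-(1-e^{-1})z$ and $e^z\le1+(e-1)z$. Successive conditioning and Markov's inequality give
\begin{align*}
\PP\Big(Z\le\frac{5q}B\Big)&\le\exp\Big\{\frac qB\big[5-(1-e^{-1})(\bar G-\tfrac14)\big]\Big\},\\
\PP\Big(Z>\frac{5q}B\Big)&\le\exp\Big\{\frac qB\big[(e-1)(\bar G+\tfrac14)-5\big]\Big\}.
\end{align*}
The first bracket is below $-1$ if $\bar G>10$, and the second is below $-1$ if $\bar G\le2$.

\subsection{Proof of Theorem \ref{thm:mtbfa}}\label{app:mtbfa}
The main step is to pass from one stationary moment over $J$ blocks to moments over any number of blocks, from any initial state. This is what dictates the clipping level $h$. Fix a test and let $f_j=\min\{S_{(j-1)k:jk},h\}$.

\begin{lemma}\label{lem:clip}
Let $P\in\mathcal U(R,\kappa)$ and $\bar V\le10$. Let $\varphi_N(x)$ be the mean of $e^{f_1+\dots+f_N}$ under the $P$-chain started at $x$. Then for all $N\ge0$,
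\[
a_N:=\sup_x\varphi_N(x)\le e^{Jh+(\beta-1)N}.
\]
\end{lemma}
\begin{proof}
For $N\le J$ the claim follows from $f_j\le h$. Let $N\ge J+1$. By $f_1\le h$, the Markov property and \eqref{eq:mix},
\begin{align*}
\varphi_N(x)&\le e^hP^k\varphi_{N-1}(x)\\
&\le e^h\pi_P(\varphi_{N-1})+e^hRe^{-\kappa k}a_{N-1}.
\end{align*}
The coefficient of $a_{N-1}$ equals $1/2$. Conditioning on the first $J$ blocks gives $\pi_P(\varphi_{N-1})\le\bar Va_{N-1-J}$. Thus
\[
a_N\le10e^ha_{N-1-J}+\tfrac12a_{N-1}.
\]
Since $(\beta-1)(J+1)=h+3$ and $10e^{-3}+\frac12<1$, the claim follows by induction.
\end{proof}

There are at most $A^5$ tests. By Lemma~\ref{lem:cert}, with probability at least $1-2A^5e^{-u}=1-\delta$, every active test has $\bar U\le10$ and $\bar V\le10$. Condition on such an $X$. The stream remains a stationary $P$-chain.

Unrolling \eqref{eq:cusum} shows that $C_t$ is a maximum over $N\ge0$ with $n+Nk\le t$. The $N$th term is the score of an opening window, plus the scores of the $N$ blocks that follow it and end at $t$, minus $N\beta$. The Markov property at the end of the opening window and Lemma~\ref{lem:clip} give
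\[
\E_\infty[e^{C_t}\mid X]\le\sum_{N\ge0}\bar Ua_Ne^{-\beta N}\le\frac{10e^{Jh}}{1-e^{-1}}\le16e^{Jh}.
\]
Hence $\PP_\infty(C_t\ge H\mid X)\le1/(2A^5\gamma)$. A union bound over tests and times gives $\PP_\infty(T^\circ\le t\mid X)\le t/(2\gamma)$. The same holds for $T^*$, because the bound is trivial for $t\ge2\gamma$. For either rule,
\[
\E_\infty[T\mid X]\ge\sum_{t=0}^{2\gamma-1}\Big(1-\frac t{2\gamma}\Big)=\gamma+\frac12 .
\]
If $\delta=1/(2\gamma)$, then $\PP_\infty(T\le t)\le\delta+t/(2\gamma)\le t/\gamma$. Since $T\ge1$, also $\E_\infty[T]\ge(1-\delta)(\gamma+\frac12)+\delta\ge\gamma$.

\subsection{Proof of Theorem \ref{thm:md}}\label{app:md}
There is a constant $C_Q$ such that, for every score $g$ with $|g|\le\Gamma$ and every $t$,
\begin{equation}\label{eq:lln}
\sup_y\E_{\QQ_y}|S_{0:t}-tF_Q(g)|\le C_Q\Gamma\sqrt t .
\end{equation}
Indeed, let $Q\in\mathcal U(R_Q,\kappa_Q)$. The centered summands are bounded by $2\Gamma$. Given $Y_{0:s}$ with $s<j$, the $j$th has mean at most $2\Gamma R_Qe^{-\kappa_Q(j-1-s)}$ in absolute value. Expanding the square of the sum gives \eqref{eq:lln}.

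\emph{Step 1: choice of a test.} Fix $0<d<I$, put $v=\min\{d,\kappa\}$, and fix $0<\eta<\min\{v,1\}$. Let $g_*$ be given by Lemma~\ref{lem:score}, taken in $\mathcal G$ in case (i). Let $\Gamma\ge\sup|g_*|$ be an integer.

Put $k=k_0\lceil\log(2R)\rceil$. Then $h\ge k(\kappa-1/k_0)$ and $\beta\le k\kappa/J+4$. We can therefore fix $k_0$ and $J$, independently of $\gamma$, so that
\begin{equation}\label{eq:drift}
\min\{kd,h\}-C_Q\Gamma\sqrt k-\beta\ge k(v-\eta).
\end{equation}

In case (i), take $g_i=g_*$ and $\theta'=\theta$. In case (ii), take $\theta'=0$, and note that $k$ and $h$ are fixed. The members of $\mathcal G$ bounded by $\Gamma$ approximate $g_*$ in $L^1(F_P+F_Q)$, because the algebra generates the Borel sets. Choose such a $g_i$ with
\begin{equation}\label{eq:approx}
F_Q(g_i)>d,\qquad Jke^{Jh}F_P(|g_i-g_*|)\le1 .
\end{equation}
If $\theta'=0$, let $b=1$ and $n=0$. Otherwise let
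\[
b=\lceil(1-\eta)\theta'\log\gamma\rceil,\qquad n=\lceil b/d\rceil .
\]
Here $i$ and $J$ are fixed, $k=o(\log M)$, and $b,n=O(\log\min\{m,\gamma\})$. So $(i,k,J,b,n)$ is a test for large $\gamma$.

\emph{Step 2: the test is active.} In case (i), $e^{S_{0:t}}$ is a supermartingale under $P$ by \eqref{eq:score}, so $\bar U,\bar V\le1$. In case (ii), $U=1$. Replacing $g_*$ by $g_i$ changes $V$ by at most $e^{Jh}$ times the sum of $|g_i-g_*|$ over its $Jk$ transitions, so $\bar V\le2$ by \eqref{eq:approx}.

It remains to check $q\ge Bu$. For large $\gamma$,
\[
\frac um\le\frac1M+\frac{5\log A}m\le M^{-1/2}.
\]
For $V$, and for $U$ when $\theta'=0$, we have $B(L+s)=M^{o(1)}$, which suffices. For $U$ when $\theta'>0$, we have $B\le e\gamma^{(1-\eta)\theta}$ and $(L+s)u=O(\log^2\gamma)$, while $m\ge\gamma^{\theta-o(1)}$. This also suffices. By Lemma~\ref{lem:cert}, the test is active with probability at least $1-2e^{-u}\ge1-\delta$.

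\emph{Step 3: the delay.} Condition on such an $X$ and on any $Y_{0:\tau}$. Let $t_N=\tau+n+Nk$, $W_0=\min\{S_{\tau:t_0},b\}$ and
\[
W_N=W_{N-1}+\min\{S_{t_{N-1}:t_N},h\}-\beta .
\]
By \eqref{eq:cusum}, $C_{t_N}\ge W_N$. Hence $T^\circ\le t_\nu$, where $\nu=\inf\{N:W_N\ge H\}$. Note that $W_0\le b<H$.

By \eqref{eq:lln} and \eqref{eq:drift}, each increment of $W$ has conditional mean at least $k(v-\eta)$. The increments are bounded and at most $h$. Optional stopping at $\min\{\nu,N\}$, followed by $N\to\infty$, gives
\[
k(v-\eta)\,\E\nu\le H+h-\E W_0 .
\]
By \eqref{eq:lln}, $\E W_0\ge b-1-C_Q\Gamma\sqrt n$. Also $H+h=(1+o(1))\log\gamma$. These bounds do not depend on $\tau$ or $Y_{0:\tau}$. Since the delay is at most $n+k\nu$,
\[
\frac{\WMD(T^\circ|X)}{\log\gamma}\le\frac{(1-\eta)\theta'}d+\frac{1-(1-\eta)\theta'}{v-\eta}+o(1).
\]
Taking $d$ close to $I$ (large, if $I=\infty$) and $\eta$ small proves the first claim.

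Now let $\delta=1/(2\gamma)$ and $\tau<2\gamma$. Splitting on whether the test is active,
\[
\E_\tau(T^*-\tau)^+\le\PP_\tau(T^*>\tau)(c+\epsilon)\log\gamma+\delta(2\gamma-\tau).
\]
By Theorem~\ref{thm:mtbfa},
\[
\PP_\tau(T^*>\tau)=\PP_\infty(T^*>\tau)\ge(1-\delta)\Big(1-\frac\tau{2\gamma}\Big).
\]
Dividing gives $\MD(T^*)\le(c+\epsilon)\log\gamma+2$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix $c_1\in(c,c^*)$ and let $n=\lfloor c_1\log\gamma\rfloor$. We will construct, for large $\gamma$, a kernel $K$ on $\X\times\mathbb L$, where $\mathbb L$ is a finite set of labels containing $\idle$. Both depend on $\gamma$. Under $\PP'$, let $(Y_t,\Lambda_t)_{t\in\mathbb Z}$ be a stationary $K$-chain, and let $X$ be an independent copy of $Y_{0:m}$. We require three properties.
\begin{enumerate}
\item[(K1)] $K$ satisfies the inequality defining $\mathcal C$. From any state $(y,\cdot)$, the law of the next $\X$-component is absolutely continuous with respect to $P(y,\cdot)$.
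\item[(K2)] $\PP'(\Lambda_0\ne\idle)\to0$, and the law of $Y_{0:m}$ is within $o(1)$ of that of the stationary $P$-chain in total variation.
\item[(K3)] There are a fixed $a\in(0,1)$ and Borel sets $E\subset\X^{n+1}$, with $\QQ_y(E)\to1$ for every $y$, such that on $\{\Lambda_{\tau-1}=\idle\}$,
\[
\PP'(Y_{\tau:\tau+n}\in\cdot\mid\mathcal F_\tau)\ge\gamma^{-a}\,\QQ_{Y_\tau}(\cdot\cap E).
\]
Here $\mathcal F_\tau=\sigma(X;\,Y_s,\Lambda_{s-1}:s\le\tau)$.
\end{enumerate}

Property (K1) has the following consequence. If the $K$-chain starts from $\pi_P\otimes\delta_{\idle}$, its $\X$-marginal is absolutely continuous with respect to $\pi_P$ at every time, and hence in the total variation limit. So under $\PP'$, the law of each $Y_{0:t}$ is absolutely continuous with respect to the stationary $P$-law, and therefore with respect to $\mu^{\otimes(t+1)}$.

Steps 1 and 2 derive the theorem from (K1)--(K3). Steps 3 to 5 construct $K$.

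\emph{Step 1: hiding the labels.} We claim that for every $t$,
\begin{equation}\label{eq:hide}
\PP'(T\le t)\le\sup_{\mathcal C}\PP_\infty(T\le t).
\end{equation}
Any two nonatomic standard Borel probability spaces are related by a measure-preserving Borel isomorphism \cite[Theorem 17.41]{kechris}. The class $\mathcal C$ does not involve the topology, so in this step we may take $\X=[0,1)$ with $\mu$ Lebesgue measure. Write $\mathbb L=\{0,\dots,r-1\}$ and, for $j\ge1$, define
\[
\Psi_j(y,z)=\frac1j\Big(\lfloor jy\rfloor+\frac{z+jy-\lfloor jy\rfloor}r\Big).
\]
This is a Borel bijection from $\X\times\mathbb L$ onto $\X$, and $|\Psi_j(y,z)-y|\le1/j$. It carries $K$ to a Markov kernel $P_j\in\mathcal C$.

Let $\nu$ be the law of $(X,Y_{0:t})$ under $\PP'$, and let $\nu_j$ be its law under the kernel $P_j$ with no change. Both are laws on $[0,1)^{w}$, where $w=m+t+2$. Since $\nu_j$ arises by applying $\Psi_j$ to each labelled coordinate, $\nu_j\to\nu$ weakly as $j\to\infty$.

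For each of the $r^w$ label vectors, the preimage of a set of Lebesgue measure $\epsilon$ has Lebesgue measure at most $r^w\epsilon$. As $\nu$ is absolutely continuous, the $\nu_j$ are therefore absolutely continuous uniformly in $j$. For any open $O\supset\{T\le t\}$,
\begin{align*}
\nu(T\le t)&\le\liminf_j\nu_j(O)\\
&\le\sup_j\nu_j(T\le t)+\sup_j\nu_j(O\setminus\{T\le t\}).
\end{align*}
Outer regularity of Lebesgue measure makes the last term arbitrarily small. This proves \eqref{eq:hide}.

\emph{Step 2: the delay bounds.} For (a), apply \eqref{eq:hide}, then (K3) at $\tau=0$, then (K2) and dominated convergence:
\[
\frac n\gamma\ge\PP'(T\le n)\ge\gamma^{-a}\big(\PP_0(T\le n)-o(1)\big).
\]
Hence $\PP_0(T\le n)\to0$.

For (b), let $\mathcal A=\{x:\WMD(T|x)\le c\log\gamma\}$ and $\zeta=(1-c/c_1)/2$. Let $x\in\mathcal A$. Markov's inequality gives
\[
\PP_\tau(T\le\tau+n\mid X=x,Y_{0:\tau})\ge2\zeta
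\]
for almost every history under $P$, and hence for almost every history under $\PP'$.

Call $\tau$ \emph{ready} if $\Lambda_{\tau-1}=\idle$ and $\QQ_{Y_\tau}(E)\ge1-\zeta$. By stationarity, the $\PP'$-probability $\omega$ that $\tau$ is not ready does not depend on $\tau$. By (K2) and (K3), $\omega\to0$. If $X\in\mathcal A$ and $\tau$ is ready, (K3) gives $\PP'(T\le\tau+n\mid\mathcal F_\tau)\ge\zeta\gamma^{-a}$. Thus $p_j=\PP'(X\in\mathcal A,\,T>jn)$ satisfies
\[
p_j-p_{j+1}\ge\zeta\gamma^{-a}(p_j-\omega),
\]
and so $p_j\le\omega+(1-\zeta\gamma^{-a})^j$. Take $a'\in(a,1)$ and $j=\lfloor\gamma^{a'}/n\rfloor$. By \eqref{eq:hide},
\[
\PP'(X\in\mathcal A)\le p_j+\PP'(T\le\gamma^{a'})\to0 .
\]
By (K2), the probability of $\mathcal A$ under $P$ also tends to zero.

\emph{Step 3: construction when $I\le\kappa$ or $\theta=1$.} Let $\ell(x,y)$ be a jointly measurable version of $\log\frac{dQ(x,\cdot)}{dP(x,\cdot)}(y)$. It is $F_Q$-integrable with mean $I$. The chain of consecutive pairs under $Q$ is uniformly ergodic, hence positive Harris. Such chains obey the strong law for integrable functions from every initial law \cite[Theorem 17.1.7]{meyn}. Thus, for every $y$,
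\begin{equation}\label{eq:slln}
\frac1t\sum_{j=1}^t\ell(Y_{j-1},Y_j)\to I\qquad\QQ_y\text{-a.s.}
\end{equation}
In the present case $c^*=1/I$. Take $K=P$ with the single label $\idle$, and $R_*=R_0$. Choose $\epsilon>0$ with $a:=c_1(I+\epsilon)<1$. Let $E$ be the set of paths on which the sum of $\ell$ is at most $n(I+\epsilon)$. Then (K1) and (K2) are trivial, and (K3) follows from \eqref{eq:slln}.

\emph{Step 4: construction in case (ii) when $I>\kappa$.} Here $c^*=1/\kappa$. Let $\mathbb L=\{\idle,\burst\}$. Let $\chi$ be the law on $\mathbb L$ that gives mass $\eta=1/(m\log\gamma)$ to $\burst$. With $P(y,\cdot)\ge\lambda\phi$, define
\begin{align*}
K((y,\idle),\cdot)&=P(y,\cdot)\otimes\chi,\\
K((y,\burst),\cdot)&=\lambda\,\phi\otimes\chi+(1-\lambda)\,Q(y,\cdot)\otimes\delta_{\burst}.
\end{align*}
Then $K\ge\lambda\,\phi\otimes\chi$, and (K1) holds because $\phi\ll P(y,\cdot)$. Stationarity gives $\PP'(\Lambda_0=\burst)\le\eta/\lambda$.

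Couple $Y$ to a $P$-chain started from $Y_{-m}$ at time $-m$, so that the two agree up to the first $\burst$ label. The distance in (K2) is then at most
\begin{equation}\label{eq:couple}
2m\,\PP'(\Lambda_0=\burst)+\sup_x\|P^m(x,\cdot)-\pi_P\| ,
\end{equation}
which tends to zero.

Given $\mathcal F_\tau$ with $\Lambda_{\tau-1}=\idle$, with probability $\eta e^{-\kappa n}$ we have $\Lambda_\tau=\burst$ and the next $n$ steps all use $Q$. Since $\theta=0$, this probability is $\gamma^{-\kappa c_1+o(1)}$. As $\kappa c_1<1$, (K3) holds with $E=\X^{n+1}$.

\emph{Step 5: construction in case (i) when $I>\kappa$ and $\theta<1$.} To obtain the term $\theta/I$, we start a burst only after the $P$-chain has, by chance, resembled $Q$ for about $\log m/I$ steps.

Since $c^*>\theta/I$, we may assume $c_1>\theta/I$. The inequality $c_1<c^*$ is equivalent to $\theta+\kappa(c_1-\theta/I)<1$. By continuity, we can choose $\kappa<d'<d<I$, $\kappa_1>\kappa$ and $\epsilon>0$ such that $c_1>\theta/d'$ and
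\begin{equation}\label{eq:exponent}
a_0:=\frac\theta{d'}(I+\epsilon+2\epsilon d)+\kappa_1\Big(c_1-\frac\theta{d'}\Big)<1 .
\end{equation}
Take $g$ from Lemma~\ref{lem:score} for this $d$. Call a block of $k$ transitions \emph{low} if the sum of $g$ over it is less than $kd$. By \eqref{eq:lln}, we can fix $k$ such that a block is low with $\QQ_y$-probability at most $\epsilon$ for all $y$, and such that $2e^{-kd}\le e^{-kd'}$. Put
\[
N=\Big\lceil\frac{\log m}{kd'}\Big\rceil,\qquad n_1=Nk,\qquad\eta=\frac1{\log\gamma}.
\]
Then $N\to\infty$ and $n_1/\log\gamma\to\theta/d'$, so $n_1<n$ for large $\gamma$.

The labels are $\idle$, $\burst$, and tracking labels. A tracking label records the number of completed blocks (less than $N$), the position in the current block, and the partial sum of $g$ in that block. There are finitely many labels, since $g$ takes finitely many values. The $\X$-component moves by $Q$ if the current label is $\burst$, and by $P$ otherwise. The label is then updated as follows.
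\begin{itemize}
\item From $\idle$, it becomes the initial tracking label with probability $\eta$, independently of the move. Otherwise it stays $\idle$.
\item While tracking, it records the move. A completed block \emph{survives} if it is not low, and survives with probability $e^{-kd}$ if it is low. If the block does not survive, the label becomes $\idle$. After $N$ surviving blocks, it becomes $\burst$.
\item From $\burst$, it stays with probability $e^{-\kappa_1}$, and otherwise becomes $\idle$.
\end{itemize}
By \eqref{eq:score} and Markov's inequality, a tracked block starting at any point of $\X$ survives with probability at most $2e^{-kd}\le e^{-kd'}$.

\emph{Verification of (K1).} Absolute continuity is clear. Fix $\kappa_2$ with $\kappa<\kappa_2<\min\{d',\kappa_0,\kappa_1\}$, and let $\sigma$ be the hitting time of $\idle$. It consists of at most $k$ steps to finish the current block, some further blocks, and possibly one burst. The number of further blocks exceeds $j$ with probability at most $e^{-kd'j}$. The burst length is geometric with ratio $e^{-\kappa_1}$, independently of the past. So $\E e^{\kappa_2\sigma}\le C$ from every state, with $C$ independent of $\gamma$.

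Let $K_0$ be the kernel obtained by setting $\eta=0$. After time $\sigma$ it is a $P$-chain with label $\idle$. For every state $z$ and every $L$,
\begin{align*}
\|K_0^L(z,\cdot)-\pi_P\otimes\delta_{\idle}\|&\le\E\min\{1,R_0e^{-\kappa_0(L-\sigma)}\}\\
&\le R_0Ce^{-\kappa_2L}.
\end{align*}
Also $\|K^L(z,\cdot)-K_0^L(z,\cdot)\|\le L\eta$. Fix $L$ with $4R_0Ce^{-\kappa_2L}\le e^{-\kappa L}$. For large $\gamma$ we have $4L\eta\le e^{-\kappa L}$, and then
\[
\sup_{z,z'}\|K^L(z,\cdot)-K^L(z',\cdot)\|\le e^{-\kappa L}.
\]
Thus $K^L$ contracts total variation by the factor $e^{-\kappa L}$. It follows that $K$ has a unique invariant law and satisfies \eqref{eq:mix} with $R_*=e^{\kappa L}$.

\emph{Verification of (K2).} Decompose according to the last time the label was $\idle$. The stationary probability of any set of other labels is at most $\eta$ times the largest expected time spent in that set during one excursion. Hence $\PP'(\Lambda_0\ne\idle)=O(\eta)$, and
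\[
\PP'(\Lambda_0=\burst)\le\frac{\eta\,e^{-kd'N}}{1-e^{-\kappa_1}}=O(\eta/m).
\]
Tracking does not alter the motion of $Y$, so the bound \eqref{eq:couple} applies again and tends to zero.

\emph{Verification of (K3).} Let $E$ be the set of paths on which the sum of $\ell$ over the first $n_1$ transitions is at most $n_1(I+\epsilon)$, and at most $2\epsilon N$ of the first $N$ blocks are low. By \eqref{eq:slln} and Azuma's inequality, $\QQ_y(E)\to1$ for every $y$.

Given $\mathcal F_\tau$ with $\Lambda_{\tau-1}=\idle$, keep only the event that tracking starts at time $\tau$, all $N$ blocks survive, and the burst covers the remaining $n-n_1$ steps. Along a path in $E$, these label updates contribute a factor of at least
\[
\eta\,e^{-2\epsilon dn_1}e^{-\kappa_1(n-n_1)}.
\]
The first $n_1$ moves use $P$, and on $E$ their density is at least $e^{-n_1(I+\epsilon)}$ times their density under $Q$. The remaining moves use $Q$. The product of the two factors is $\gamma^{-a_0+o(1)}$ by \eqref{eq:exponent}. So (K3) holds for any $a\in(a_0,1)$, which completes the proof.

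\end{document}
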